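# The minimal cost of global optimization with noisy observations: optimality of simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many noisy evaluations are needed to minimize a function whose Metropolis dynamics satisfies a spectral gap inequality. Suppose that the space has $e^d$ points and that the gap at inverse temperature $\beta$ is at least $\tau^{-1}e^{-m\beta}$. We give an annealing algorithm that finds an $\epsilon$-optimal point with confidence $1-\delta$ using
$$\tau e^{md/\epsilon}\,\frac{d^2}{\epsilon^2}\Big(\sqrt d+\log\frac1\delta\Big)$$
evaluations, up to logarithmic factors. We prove that no algorithm of any kind does better when $d\lesssim\tau$ and $\tau e^{md/\epsilon}\le e^{d/2}$. For $m=0$ the cost stops growing with the size of the space. Its worst case is $\tau^{3}\epsilon^{-2}(\sqrt\tau+\log\frac1\delta)$, up to a factor $O(\sqrt{\log\tau})$. The algorithm certifies its own convergence by reheating and measuring a hysteresis.

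## 1 Introduction

We study the stochastic global optimization problem
$$\text{minimize }\ J(x)=\mathbb E_\omega\,U(x,\omega)\ \text{ over }x\in E,\tag{$*$}$$
where $E$ is a large finite set and the cost $U$ takes values in $[0,1]$. An evaluation at $x$ returns an independent copy of $U(x,\omega)$, whose law is unknown and may depend on $x$. We want a point with $J\le\min J+\epsilon$, with probability at least $1-\delta$, after as few evaluations as possible.

Bouttier and Gavra [4] bounded this number for simulated annealing and optimized their bound over the parameters of their algorithm. Their analysis rests on one property of $J$, a spectral gap inequality. We ask for the smallest number of evaluations that this property allows, among all algorithms.

### 1.1 Previous works: simulated annealing without noise

Hajek [13] characterized the cooling schedules that converge. Holley and Stroock [14] proved that the Metropolis dynamics at inverse temperature $\beta$ has a spectral gap
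$$\gamma(\beta)\ge\tau^{-1}e^{-m\beta},\tag{1}$$
where $m$ is the critical depth of $J$ and $\tau$ depends on the landscape. They deduced a rate of convergence from it. Kontoyiannis and Meyn [17] recently showed, in low-temperature asymptotics for diffusions, that restarts make the cost nearly linear in $\log\frac1\delta$.

For linear functions on convex bodies of dimension $n$, about $\sqrt n$ temperatures suffice (Kalai and Vempala [16]). Štefankovič, Vempala and Vigoda [24] constructed adaptive schedules of length about $\sqrt{\log|E|}$ for discrete systems. Their construction, like the optimal partition function estimators of [11], calls a sampler of the Gibbs measures. Here the sampler has to be built. Lower bounds such as those of [5] concern the annealing process and do not apply to other algorithms.

### 1.2 Simulated annealing with noisy evaluations

Gelfand and Mitter [7] and Gutjahr and Pflug [12] proved convergence when the noise is reduced fast enough. With mini-batches of polynomial size, Bouttier and Gavra obtained a cost of roughly $\delta^{-3(m+\epsilon)/\epsilon}$ in general and $(\epsilon^{-1}\log\frac1\delta)^3$ when $m=0$ [4, Corollaries 1 and 2]. Both bounds hold after an initial time that depends on the landscape. They regarded the second as a plausible degradation of the strongly convex rate $\epsilon^{-2}\log\frac1\delta$.

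Shah [23] and Ball, Branke and Meisel [2] proposed more economical ways of sampling. Noise can also be removed exactly, by Bernoulli factories [6, 8, 25] or by unbiased estimates of the Boltzmann weights [22]. Finite-time bounds are known under convexity assumptions [3, 21]. We know of no lower bound for arbitrary algorithms under (1), with or without noise.

### 1.3 Main contributions

**Minimal cost in the general case.** Let $d=\log|E|$ and $T=\tau e^{md/\epsilon}$. For $d\lesssim\tau$ and $T\le e^{d/2}$, the minimax cost under (1) is $Td^2\epsilon^{-2}(\sqrt d+\log\frac1\delta)$, up to powers of $\log T$ (Corollary 1). Simulated annealing attains it. The lower bound holds for algorithms that know the neighbourhood structure, query arbitrary points and have unlimited memory.

**Minimal cost in the absence of local minimum.** When $m=0$, the parameter $d$ can be replaced by $\min(d,\tau)$, so the cost is bounded independently of $|E|$ (Corollary 2). The strongly convex rate $\epsilon^{-2}\log\frac1\delta$ is recovered. At fixed confidence the optimal exponent of $\tau$ is $7/2$.

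**The price of noise.** With exact evaluations and fixed confidence the minimax cost is $T\sqrt d$, up to logarithms (Remark 1). Noise therefore costs a factor $(d/\epsilon)^2$.

**A certificate of convergence.** The usual spectral bound asks for $d+\log\frac1\delta$ relaxation times to reach a Gibbs measure. Our algorithm needs $O(\sqrt{d\log d}+\log\frac1\delta)$ for each halving of the temperature. It cools, rests, reheats, and keeps the cold point only if the work spent on the cycle is small. We prove that a spectral gap makes this test reliable.

The identities for the work are due to Jarzynski [15] and Neal [20]. Forward and backward passes were compared in [10], where the backward pass starts from an exact sample. Lemma 3 removes the need for that sample.

### 1.4 Outline of the paper

Section 2 presents the algorithm and the results. Sections 3 and 4 prove the upper bound. Section 5 constructs hard landscapes, and Section 6 deduces the lower bound and the corollaries.

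## 2 Annealing with a hysteresis test: statement and complexity results

### 2.1 General setting and notations

Throughout, $0<\epsilon,\delta\le1/4$. The letters $c,C$ denote positive absolute constants that may change from line to line.

- **State space.** The initial law $\mu_0$ charges every point of $E$. The proposal kernel $q_0$ is irreducible and $\mu_0$-reversible. A *landscape* is a quadruple $(E,\mu_0,q_0,U)$.

- **Gibbs measures.** We set $J^\star=\min J$, $Z_\beta=\mu_0(e^{-\beta J})$, $\mu_\beta=e^{-\beta J}\mu_0/Z_\beta$ and $\langle J\rangle_\beta=\mu_\beta(J)$. The spectral gap $\gamma(\beta)$ is the largest constant such that $\gamma(\beta)\operatorname{Var}_{\mu_\beta}(f)\le\mathcal E_\beta(f)$ for all $f$, where
$$\mathcal E_\beta(f)=\tfrac12\sum_{x,y}\mu_\beta(x)q_0(x,y)e^{-\beta(J(y)-J(x))_+}(f(y)-f(x))^2 .$$

- **Classes of landscapes.** Let $R:[0,\infty)\to[2,\infty)$ be nondecreasing with $\log R$ concave, and let $2\le d\le\infty$. The class $\mathcal L(R,d)$ consists of the landscapes such that
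$$\gamma(\beta)\ge1/R(\beta)\ \text{ for all }\beta\ge0,\qquad\mu_0(J=J^\star)\ge e^{-d}.$$
Inequality (1) is the case $R(\beta)=\tau e^{m\beta}$. The second condition holds whenever $\mu_0$ is uniform and $|E|\le e^d$.

- **Minimax cost.** An algorithm is given $(E,\mu_0,q_0)$ and $(R,d,\epsilon,\delta)$. It may evaluate any points, adaptively and at random. It is *correct* if, on every landscape of the class, it returns a point with $J\le J^\star+\epsilon$ with probability at least $1-\delta$. We denote by $N^\star$ the infimum, over correct algorithms, of the worst-case expected number of evaluations.

### 2.2 The algorithm

We take $(D,a)=(d,d+5)$. If $R$ is a constant $\tau<d$, we take $(D,a)=(\tau,100\tau)$ instead. With the absolute constant $C_*$ of Lemma 5, we set
$$\beta_*=\frac{a+4}{\epsilon},\quad\Lambda=\log(20D),\quad K=\big\lceil\sqrt{D/\Lambda}\,\big\rceil,\quad H_*=\Big\lceil C_*\sqrt{D\log D}+2\log\frac{26}{\delta}\Big\rceil .$$

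A *Barker move* from $x$ draws $y\sim q_0(x,\cdot)$ and accepts it with probability $(1+e^{\beta(J(y)-J(x))})^{-1}$. Lemma 2 performs it exactly from noisy evaluations. The algorithm uses four procedures.

> **Run**$(x,\beta,u)$. Starting from $x$, make a Poisson number, of mean $2uR(\beta)$, of Barker moves at inverse temperature $\beta$. Return the final point.

> **Step**$(x,\beta,\beta')$. Let $h=\beta'-\beta$, which may be negative. Set $Y_0=x$ and $Y_n=\mathrm{Run}(Y_{n-1},\beta',4\Lambda)$. Let $\hat J_n$ be the mean of $\lceil h^2\rceil$ fresh evaluations at $Y_n$. Define the *counter*
> $$N=\min\{n\ge1:\ h(\hat J_0-\hat J_n)\le n\Lambda\}.$$
> Return $Y_{2N}$, together with the *score* $S=h\hat J_0+\Lambda N$.

> **Cycle**$(x,\beta,\beta',H)$, for $\beta<\beta'$. Make at most $H$ attempts of the following form.
> 1. *Cool.* Starting from $x$, apply Step $K$ times, along equal increments from $\beta$ to $\beta'$. Call the result $X$.
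> 2. *Rest.* Set $Y=\mathrm{Run}(X,\beta',2H)$.
> 3. *Reheat.* Starting from $Y$, apply Step $K$ times, along the same values back to $\beta$.
> 4. *Test.* Accept if the $2K$ scores sum to at most $H$ and the $2K$ counters sum to at most $H/\Lambda$. In that case return $\mathrm{Run}(Y,\beta',2H)$. Otherwise replace $x$ by $\mathrm{Run}(x,\beta,2)$.
>
> An attempt is cut short and rejected as soon as its counters exceed their budget. If every attempt is rejected, return $x$.

> **Select**$(x)$. Let $M=4\lceil\log(8/\delta)\rceil$, $X_1=x$ and $X_{i+1}=\mathrm{Run}(X_i,\beta_*,5)$ for $i<M$. Estimate each $J(X_i)$ with $\lceil3\beta_*^2\rceil$ evaluations, and let $v$ be a median of the estimates. Visit the $X_i$ in uniformly random order, estimating each anew with $\lceil\beta_*^2\log(8M/\delta)\rceil$ evaluations. Return the first whose new estimate is at most $v+2/\beta_*$, or $x$ if there is none.

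> **Algorithm 1.** Let $n_*=1+\lceil\log_2\beta_*\rceil$, $\beta_0=0$ and $\beta_j=2^{j-n_*}\beta_*$ for $1\le j\le n_*$. Draw $x\sim\mu_0$. For $j=1,\dots,n_*$, replace $x$ by $\mathrm{Cycle}(x,\beta_{j-1},\beta_j,H_*+n_*-j)$. Return $\mathrm{Select}(x)$.

The algorithm uses $\mu_0$ and $q_0$ only by sampling from them.

### 2.3 Complexity results

For finite $d$ we write $T=R(d/\epsilon)$.

**Theorem 1.** *Algorithm 1 is correct on $\mathcal L(R,d)$, and its expected number of evaluations is at most*
$$C\,R(\beta_*)\,\frac{D^2}{\epsilon^2}\Big(\sqrt{D\log D}+\log\frac1\delta\Big).$$
*If $T\le e^d$, then $R(\beta_*)\le e^9\,T$. The value $d=\infty$ is allowed when $R$ is constant.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\kappa=1+\log(T/R(0))$, and suppose that $d\ge C_0$, $R(0)\ge C_0$ and $C_0\kappa d\le T\le e^d$. Then*
$$N^\star\ge c\,T\,\frac{(1+d-\log T)^2}{\epsilon^2}\left(\frac{d}{\kappa(\sqrt{\kappa d}+\log T)}+\log\frac1\delta\right).$$
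*This remains true if the class is restricted to landscapes with $\mu_0$ uniform, $q_0$ symmetric, $|E|\le e^d$ and Bernoulli evaluations.*

**Corollary 1.** *Let $R(\beta)=\tau e^{m\beta}$, with $d\ge C_0$ and $\tau\ge C_0d$. If $T=\tau e^{md/\epsilon}\le e^{d/2}$, then*
$$c\,T\frac{d^2}{\epsilon^2}\Big(\frac{\sqrt d}{(\log T)^{3/2}}+\log\frac1\delta\Big)\le N^\star\le C\,T\frac{d^2}{\epsilon^2}\Big(\sqrt{d\log d}+\log\frac1\delta\Big).$$
*Moreover, for any fixed $m,\epsilon,\delta$, if $d\to\infty$ with $C_0d\le\tau\le e^{o(d)}$, then $d^{-1}\log N^\star\to\min(1,m/\epsilon)$.*

Thus (1) permits an exponential gain over blind search exactly when $\epsilon>m$.

**Corollary 2.** *Let $R\equiv\tau$ and $D=\min(d,\tau)$. If $D\ge4C_0^2$ and $\log\tau\le\sqrt D$, then*
$$c\,\tau\frac{D^2}{\epsilon^2}\Big(\sqrt D+\log\frac1\delta\Big)\le N^\star\le C\,\tau\frac{D^2}{\epsilon^2}\Big(\sqrt{D\log D}+\log\frac1\delta\Big).$$
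*In particular this holds with $D=\tau$ for every $\tau\ge4C_0^2$ when the size of $E$ is unrestricted.*

These two bounds agree up to a constant once $\log\frac1\delta\ge\sqrt{D\log D}$. We do not know whether the factor $\sqrt{\log D}$ is needed for larger $\delta$.

**Sketch of the proof.** Step stays at a temperature for a time proportional to the change of energy that it observes, and these changes telescope. A cycle therefore succeeds with constant probability in $\sqrt{D\log D}$ relaxation times. A cycle that has left equilibrium is very unlikely to pass the test, which makes $\log\frac1\delta$ an additive term.

For the lower bound we hide a path in a tree. The path crosses about $\sqrt d$ vertices of degree about $T$, and finding the right child costs $Td^2/\epsilon^2$ evaluations each time. Each of these bottlenecks matters at a different temperature, so together they slow the relaxation no more than a single one does.

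## 3 Proof, part 1: Gibbs measures, exact moves and the hysteresis lemma

### 3.1 Concentration of the Gibbs measures

**Lemma 1.** *For both choices of $(D,a)$ and all $\beta>0$,*
$$\langle J\rangle_\beta-J^\star\le D/\beta\qquad\text{and}\qquad\mu_\beta(J>J^\star+a/\beta)\le1/100 .$$

**Proof.** Suppose first that $(D,a)=(d,d+5)$. We have $Z_\beta\ge e^{-d-\beta J^\star}$. The relative entropy of $\mu_\beta$ with respect to $\mu_0$ equals $-\beta\langle J\rangle_\beta-\log Z_\beta$ and is nonnegative, which gives the first bound. The probability in the second is at most $e^{d-a}=e^{-5}$.

Suppose now that $R\equiv\tau$ and $(D,a)=(\tau,100\tau)$. We test the gap inequality on $J$ itself, as in the classical comparison of relaxation time and heat capacity [18]. By reversibility,
$$\mathcal E_\beta(J)=\sum_{J(y)>J(x)}\mu_\beta(x)q_0(x,y)e^{-\beta(J(y)-J(x))}(J(y)-J(x))^2\le\sup_{t>0}t^2e^{-\beta t}\le\beta^{-2}.$$
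Hence $-\frac{d}{d\beta}\langle J\rangle_\beta=\operatorname{Var}_{\mu_\beta}(J)\le\tau/\beta^2$. Integrating from $\beta$ to $\infty$ gives the first bound, and Markov's inequality gives the second. ∎

### 3.2 Exact moves from noisy evaluations

The next lemma combines known devices: the Poisson estimator, the two-coin algorithm [8] and gambler's ruin. See [6, 22, 25] for related constructions. For a $\pi$-reversible kernel $P$, we write $\|P-\pi\|$ for its norm on the centred functions of $L^2(\pi)$.

**Lemma 2.** *A Barker move can be made exactly with at most $e(1+\beta)^2$ evaluations on average. From any starting point, $\mathrm{Run}(\cdot,\beta,u)$ has expected cost at most $CuR(\beta)(1+\beta)^2$. Its kernel $P$ is $\mu_\beta$-reversible and $\|P-\mu_\beta\|\le e^{-u}$.*

**Proof.** Let $k=\max(1,\lceil\beta\rceil)$. At a point $z$, make a Poisson number, of mean $\beta/k$, of evaluations $U_i$. Declare a success with probability $\prod_i(1-U_i)$. The overall probability of success is $e^{-\beta J(z)/k}\ge1/e$.

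To compare $x$ with the proposal $y$, start a walk at $0$. Repeatedly choose $x$ or $y$ with a fair coin and make this trial there. A success at $y$ moves the walk up by one, and a success at $x$ moves it down. Accept if the walk reaches $k$ before $-k$.

Let $t=\beta(J(y)-J(x))/k$. The odds of an upward step are $e^{-t}$, so the odds of acceptance are $e^{-kt}$, as required. The expected number of steps is $k\tanh(kt/2)/\tanh(t/2)\le k^2$, with the value $k^2$ at $t=0$. Wald's identity bounds the expected cost by $ek^2$.

The Barker acceptance probability is at least half that of Metropolis. The Barker kernel is thus reversible with gap at least $1/(2R(\beta))$, and $P$ is its continuous-time semigroup at time $2uR(\beta)$. ∎

We use two standard consequences of $\|P-\pi\|\le\lambda$. The first is
$$|\pi(f\,Pg)-\pi(f)\pi(g)|\le\lambda\|f\|_2\|g\|_2 .\tag2$$
For the second, let $0\le\phi\le1$. The operator $\sqrt\phi\,P^t\sqrt\phi$ has norm at most $\pi(\phi)+\lambda$ for every $t\ge1$. So for a stationary chain $(X_i)$ and any finite set $I$ of times,
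$$\mathbb E\prod_{i\in I}\phi(X_i)\le(\pi(\phi)+\lambda)^{|I|}.\tag3$$

### 3.3 The hysteresis lemma

Below, $A$ and $A'$ stand for the work dissipated on the way to $\pi$ and on the way back. Each involves an unknown partition function, but their sum will be observable.

**Lemma 3.** *Let $H>0$ and let $P$ be $\pi$-reversible with $\|P-\pi\|\le e^{-2H}$. Consider random points $X,Y,Y'$, real random variables $A,A'$ and an event $F\subset\{A+A'\le H\}$ such that:*

1. *$\mathbb E[e^{-A}g(X)]\le\pi(g)$ for all $g\ge0$;*
2. *given $(X,A)$, the point $Y$ has law $P(X,\cdot)$;*
3. *given $(X,A,Y)$, the variable $A'$ has a law $\nu_Y$, and $\sum_y\pi(y)\int e^{-t}\nu_y(dt)\le1$;*
4. *given $(X,A,Y,A',\mathbf 1_F)$, the point $Y'$ has law $P(Y,\cdot)$.*

*Then $|\mathbb P(F,\,Y'\in G)-\mathbb P(F)\pi(G)|\le5e^{-H}$ for every $G\subset E$.*

**Proof.** We split $F$ into $F_1=F\cap\{A>2H\}$ and $F_2=F\cap\{A\le2H\}$.

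For $u\in\{2H,2H+1,\dots\}$, define
$$f_u(x)=\frac{\mathbb P(u<A\le u+1,\ X=x)}{\pi(x)},\qquad g_u(y)=\nu_y\big((-\infty,H-u]\big).$$
Put $p_u=\pi(f_u)$, so that $\sum_up_u\le1$. Condition 1 gives $f_u\le e^{u+1}$, hence $\|f_u\|_2^2\le e^{u+1}p_u$. Condition 3 gives $\|g_u\|_2^2\le\pi(g_u)\le e^{-H}$. For every real $t$, a geometric sum gives $\sum_ue^{u-H}\mathbf 1_{t\le H-u}\le2e^{-t}$. Therefore
$$\sum_ue^{u}\pi(g_u)\le2e^H .$$
By (2) and the Cauchy–Schwarz inequality,
$$\mathbb P(F_1)\le\sum_u\pi(f_u\,Pg_u)\le e^{-H}+e^{-2H}\Big(\sum_up_u\Big)^{1/2}\Big(\sum_ue^{u+1}\pi(g_u)\Big)^{1/2}\le4e^{-H}.$$
So $F_1$ contributes at most $4e^{-H}$ to the difference in the statement.

On $\{A\le2H\}$ the law of $X$ is at most $e^{2H}\pi$. The same is then true of the law of $Y$. Hence $f(y)=\mathbb P(F_2,Y=y)/\pi(y)$ satisfies $\|f\|_2\le e^H$. By condition 4 and (2), the contribution of $F_2$ is at most $e^{-2H}e^H$. ∎

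## 4 Proof, part 2: cost of the algorithm

Distances between laws are in total variation. We set
$$I(\beta,\beta')=(\beta'-\beta)\big(\langle J\rangle_\beta-\langle J\rangle_{\beta'}\big)\ge0 .$$

### 4.1 One change of temperature

**Lemma 4.** *Apply $\mathrm{Step}(\cdot,\beta,\beta')$ to a point of law $\mu_\beta$, and let $z=\log(Z_{\beta'}/Z_\beta)$. Then:*

*(a) the law of the output is within $6e^{-2\Lambda}$ of $\mu_{\beta'}$;*

*(b) the variable $\Gamma=(h\hat J_0+z)_++\Lambda N$ satisfies $\mathbb E\Gamma\le C(\Lambda+I(\beta,\beta'))$;*

*(c) $\mathbb E[e^{-S-z}g(Y_{2N})]\le\mu_{\beta'}(g)$ for all $g\ge0$.*

**Proof.** We regard $Y_n$ and $\hat J_n$ as defined for all $n$. The counter $N$ is finite because the estimates lie in $[0,1]$. Let $V=\log(\mu_\beta/\mu_{\beta'})=hJ+z$ and $\xi_n=h(\hat J_n-J(Y_n))$. Given the chain $(Y_n)$, the $\xi_n$ are independent. They satisfy $\mathbb E|\xi_n|\le1/2$ and, by Hoeffding's lemma, $\mathbb Ee^{\pm\xi_n}\le e^{1/8}$.

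(a) Fix $n\ge1$. We apply Lemma 3 with $\pi=\mu_{\beta'}$, the $n$-step kernel of the chain, $H=2n\Lambda$, $(X,Y,Y')=(Y_0,Y_n,Y_{2n})$, $F=\{N=n\}$ and
$$A=V(Y_0)+\xi_0+\tfrac18,\qquad A'=-V(Y_n)-\xi_n+\tfrac18 .$$
Conditions 1 and 3 follow from $e^{-V}\mu_\beta=\mu_{\beta'}$. On $F$ we have $A+A'\le n\Lambda+\frac14\le H$. Summing over $n$ bounds the distance by $\sum_n5e^{-2n\Lambda}\le6e^{-2\Lambda}$.

(b) We have $\mu_\beta(V)-\mu_{\beta'}(V)=I(\beta,\beta')$. Also $\mu_\beta(V_-)=\mu_{\beta'}(e^VV_-)\le1/e$, and likewise $\mu_{\beta'}(V_+)\le1/e$. Hence
$$\mu_\beta(V_+)+\mu_{\beta'}(V_-)\le I(\beta,\beta')+1 .\tag4$$
Let $u=n\Lambda/3$. If $N>n$, then at least one of three events occurs:

- $\xi_0-\xi_n>u$;
- $V(Y_0)>u$;
- $V(Y_0)\le u$ and $V(Y_n)<-u$.

For the last one we use (2) with $f=e^V\mathbf 1_{V\le u}$, whose norm is at most $e^{u/2}$. This gives
$$\mathbb P(N>n)\le e^{1/4-u}+\mu_\beta(V>u)+\mu_{\beta'}(V<-u)+e^{u/2-4n\Lambda}.$$
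Summing over $n\ge1$ and using (4), we get $\Lambda\,\mathbb EN\le C\Lambda+3(I(\beta,\beta')+1)$. Finally $\mathbb E(h\hat J_0+z)_+\le\mu_\beta(V_+)+1/2$, which (4) also bounds.

(c) We have $e^{-\Lambda N}g(Y_{2N})\le\sum_{n\ge1}e^{-n}g(Y_{2n})$, and the right side does not depend on the estimates. The expectation is therefore at most
$$e^{1/8}\sum_{n\ge1}e^{-n}\,\mathbb E\big[e^{-V(Y_0)}g(Y_{2n})\big]=\frac{e^{1/8}}{e-1}\,\mu_{\beta'}(g)\le\mu_{\beta'}(g).\qquad∎$$

### 4.2 One cycle

**Lemma 5.** *There is an absolute constant $C_*$ with the following property. Let $I(\beta,\beta')\le D$, and let $H\ge C_*\sqrt{D\log D}$ be an integer. Apply $\mathrm{Cycle}(\cdot,\beta,\beta',H)$ to a point whose law is within $\eta$ of $\mu_\beta$. Then the law of the output is within $\eta+5e^{-H/2}$ of $\mu_{\beta'}$, and the expected cost is at most*
$$C\,R(\beta')(1+\beta')^2H\,(2+H\eta).$$

**Proof.** Suppose first that $\eta=0$. We may draw the starting points $x_1,\dots,x_H$ of all attempts in advance. They form a stationary chain for $\mu_\beta$. We may also carry out every attempt to its end, with independent randomness, since this does not change the output.

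*An attempt is accepted with probability at least $3/4$.* Let $\Gamma_1,\dots,\Gamma_{2K}$ be the variables of Lemma 4(b) for the $2K$ calls to Step. The terms $z$ sum to zero around the cycle, so the attempt is accepted whenever $\sum_i\Gamma_i\le H$.

By Lemma 4(a), the input of each call is within $12Ke^{-2\Lambda}$ of the corresponding Gibbs measure. The quantities $I$ of the $2K$ calls telescope, and their sum is $2I(\beta,\beta')/K\le2D/K$. Consequently
$$\mathbb P\Big(\sum_i\Gamma_i>H\Big)\le\sum_i\frac{\mathbb E\min(\Gamma_i,H)}{H}\le\frac{C(K\Lambda+D/K)}{H}+24K^2e^{-2\Lambda}.$$
The last term is less than $1/8$ because $K\le D$. The first is at most $1/8$ if $C_*$ is large enough. We also take $C_*$ large enough that $H\ge\Lambda$.

Apply (3) with $\phi(x)$ the probability that an attempt from $x$ is rejected. The first $i$ attempts are all rejected with probability at most $(1/4+e^{-2})^i\le2^{-i}$. In particular the expected number of attempts is at most $2$.

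*An accepted attempt gives the right law.* Fix $i$. Let $S_\downarrow$ and $S_\uparrow$ be the total scores of the cooling and the reheating in attempt $i$. Set
$$A=S_\downarrow+\log(Z_{\beta'}/Z_\beta),\qquad A'=S_\uparrow-\log(Z_{\beta'}/Z_\beta).$$
Lemma 4(c) says that Step, weighted by $e^{-S-z}$, maps a Gibbs measure to a measure dominated by the next one. Iterating along the cooling gives condition 1 of Lemma 3 with $\pi=\mu_{\beta'}$. Iterating along the reheating gives condition 3.

Let $F_i$ be the event that attempt $i$ is the first to be accepted. It is contained in $\{A+A'\le H\}$, so Lemma 3 applies to it. Summing over $i$, the law of the output is within $5He^{-H}+2^{-H}\le5e^{-H/2}$ of $\mu_{\beta'}$.

*General input and cost.* For $\eta>0$, the distance increases by at most $\eta$, and the expected number of attempts by at most $H\eta$. Because of the budget on the counters, the calls to Step in one attempt make $O(H/\Lambda)$ calls to Run and $O(H/\Lambda)$ estimates. By Lemma 2, an attempt from any point, with its rests, has expected cost at most $CR(\beta')(1+\beta')^2H$. ∎

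### 4.3 Proof of Theorem 1

*The cycles.* Since $\beta_1\le1$, we have $I(\beta_0,\beta_1)\le1$. For $j\ge2$, Lemma 1 gives
$$I(\beta_{j-1},\beta_j)\le\beta_{j-1}\big(\langle J\rangle_{\beta_{j-1}}-J^\star\big)\le D.$$
Let $H_j=H_*+n_*-j$. By Lemma 5 and induction, the law after cycle $j$ is within $\sum_{i\le j}5e^{-H_i/2}\le13e^{-H_j/2}$ of $\mu_{\beta_j}$. The factors $2+H\eta$ of Lemma 5 are thus bounded by a constant. The last law is within $\delta/2$ of $\mu_{\beta_*}$. As $\beta_j>1/2$ for $j\ge1$, the cycles have expected cost at most
$$CR(\beta_*)\sum_j\beta_j^2H_j\le CR(\beta_*)\,\beta_*^2H_* .$$

*The selection.* Estimating a quantile and then checking candidates is a device from infinite-armed bandits [9]. Suppose first that Select receives a point of law $\mu_{\beta_*}$.

Call an index $i$ *bad* if $J(X_i)>J^\star+a/\beta_*$. Call it *inaccurate* if its first estimate is off by more than $1/\beta_*$. By Lemma 1 and (3), any $M/4$ given indices are all bad with probability at most $50^{-M/4}$. By Hoeffding's inequality the same bound holds for inaccurate indices. Now $2^M50^{-M/4}\le\delta/8$. Drawing all the second estimates in advance, we find that with probability at least $1-\delta/2$:

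- fewer than $M/4$ indices are bad;
- fewer than $M/4$ indices are inaccurate;
- every second estimate is off by at most $1/\beta_*$.

Under the actual input law, this event has probability at least $1-\delta$.

On this event, some index that is neither bad nor inaccurate has a first estimate at least $v$. Hence $v\le J^\star+(a+1)/\beta_*$. Moreover at least $M/4$ indices satisfy $J(X_i)\le v+1/\beta_*$, and all of them pass the check. The returned point therefore has $J\le v+3/\beta_*\le J^\star+\epsilon$.

The expected number of checks is at most $4+M\delta\le C$. So Select costs at most $CR(\beta_*)\beta_*^2\log\frac1\delta$ on average. Since $\beta_*\le CD/\epsilon$, the bound on the cost follows.

It remains to bound $R(\beta_*)$. There is nothing to prove if $R$ is constant. Otherwise $\beta_*=(1+9/d)\,d/\epsilon$, and the concavity of $\log R$ gives $R(\beta_*)\le T^{1+9/d}\le e^9T$. ∎

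## 5 Proof, part 3: a family of hard landscapes

Hidden paths have served in lower bounds for local search since Aldous [1]. The difficulty here is to place many bottlenecks on the path while keeping the spectral gap at every temperature. We assume the hypotheses of Theorem 2. We fix $C_2=6\cdot10^4$ and $C_1=e^7C_2$, and we take $C_0=16C_1$.

### 5.1 Construction

**Parameters.** Let $k$ be the largest integer with $4^k\le T/C_1$, and set
$$B=\frac{4^k}2,\qquad s=\Big\lfloor\frac{d-1}{\log4}\Big\rfloor,\qquad w=\max\big(3k,\lceil\sqrt{8\kappa d}\,\rceil\big),\qquad r=\min\Big(k,\Big\lfloor\frac{s-k}2\Big\rfloor\Big).$$
The hypotheses give $B\ge T/(8C_1)\ge256$ and
$$w\le2^{k+1},\qquad d-3\le s\log4\le d-1,\qquad(s-k)\log4\ge7+d-\log T.\tag5$$
In particular $r\ge1$.

Let $Q=\max(1,\lfloor s/w\rfloor)$. Put $u_j=w$ for $j<Q$ and $u_Q=s-(Q-1)w$. Then $k+2r\le u_j<2w$ for all $j$. If $Q\ge2$, then also $u_j\ge w$.

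**The tree.** The space $E$ is a rooted tree in which every vertex of depth $i-1$ has $b_i$ children. The levels are grouped into $Q$ consecutive *segments*. Segment $j$ consists of one *wide* level, with $b_i=B$, followed by $u_j-k$ levels with $b_i=2$. It runs from depth $t_{j-1}$ to depth $t_j$, where $t_0=0$. The product of the $2b_i$ over segment $j$ is $4^{u_j}$.

A vertex of depth $i$ has mass $\mu_0$ proportional to $\prod_{l\le i}(2b_l)^{-1}$. The children of a vertex thus carry half of its mass in total, and a leaf has mass at least $4^{-s}/2\ge e^{-d}$.

From depth $i$, the kernel $q_0$ proposes the parent, if there is one, with probability $1/2$. It proposes each child with probability $1/(4b_{i+1})$, and otherwise stays put. It is $\mu_0$-reversible.

**A profile.** We define numbers $p_i$, equal to $1$ at every depth $t_j$. Let $\lambda=2^{k/r}\ge2$. Within each segment:

- $p$ drops to $4^{-k}$ at the wide level;
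- it is multiplied by $\lambda$ at each of the next $r$ levels, reaching $2^{-k}$;
- it stays constant for $u_j-k-2r$ levels;
- it is multiplied by $\lambda$ at each of the last $r$ levels, returning to $1$.

Geometric sums and the bound $w\le2^{k+1}$ give
$$\sum_{t_{j-1}\le i\le t_j}p_i\le8,\qquad\sum_{t_{j-1}<i\le t_j}\frac{4b_i}{p_{i-1}}\le(2+16+32)\,4^k=50\cdot4^k.\tag6$$

**The costs.** Let $\rho=\frac1{8\kappa}+\frac3d\le\frac14$. Segment $j$ receives the critical inverse temperature
$$\alpha_j=(1-\rho)\,\frac d\epsilon\,e^{-(Q-j)/w}.$$
Since $(Q-1)/w\le d/w^2\le1/(8\kappa)$, we have $\alpha_1\ge(1-2\rho)d/\epsilon\ge d/(2\epsilon)$. For a level $i$ of segment $j$, put
$$g_i=\frac1{\alpha_j}\log\frac{2b_i\,p_i}{p_{i-1}}\ \ge0 .$$
The sum of the $g_i$ over segment $j$ is $u_j\log4/\alpha_j$. Their total is therefore at most $2\epsilon\le1/2$.

For a leaf $\sigma$, let $\ell_\sigma(x)$ be the depth of the last common ancestor of $x$ and $\sigma$. We define
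$$J_\sigma(x)=\tfrac34-\sum_{i\le\ell_\sigma(x)}g_i\ \in\big[\tfrac14,\tfrac34\big].$$
An evaluation at $x$ is a Bernoulli variable of mean $J_\sigma(x)$. The leaf $\sigma$ is a minimizer.

By (5), $k/r\le3d/(1+d-\log T)$. Hence
$$g:=\max_ig_i=\frac{\log(4\lambda)}{\alpha_1}\le\frac{8\epsilon}{1+d-\log T}.\tag7$$

### 5.2 The spectral gap at every temperature

We use the discrete Hardy inequality [19]. If $\pi_i,c_i>0$ for $1\le i\le n$ and $f(0)=0$, then
$$\sum_i\pi_if(i)^2\le4\mathcal H\sum_ic_i\big(f(i)-f(i-1)\big)^2,\qquad\mathcal H=\max_i\Big(\sum_{l\ge i}\pi_l\Big)\Big(\sum_{l\le i}c_l^{-1}\Big).$$

**Lemma 6.** *Every $J_\sigma$ defines a landscape of $\mathcal L(R,d)$. So does the constant cost $3/4$.*

**Proof.** Fix $\beta$. Let $\pi$ be the multiple of $\mu_\beta$ that gives weight $1$ to the root, and let $\mathcal E$ be the same multiple of $\mathcal E_\beta$. Call the path from the root to $\sigma$ the *spine*. Its vertex of depth $i$ has weight
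$$\pi_i=p_i\theta_i,\qquad\theta_i=\exp\sum_{l\le i}(\beta-\alpha_{j(l)})\,g_l,$$
where $j(l)$ is the segment of level $l$. Since $g_i\ge0$, the $i$-th edge of the spine has coefficient $c_i=\pi_{i-1}/(4b_i)$ in $\mathcal E$.

*The spine.* Let $j_0$ be the number of indices with $\alpha_j\le\beta$, and let $i_0=t_{j_0}$. The sequence $\theta$ is nonincreasing as one moves away from $i_0$ in either direction.

Across segment $j$, $\log\theta$ changes by $(\beta/\alpha_j-1)u_j\log4$. For $j\le j_0-1$ we have $\beta/\alpha_j\ge e^{1/w}$, so this change is at least $\log4$. For $j\ge j_0+2$ we have $\beta/\alpha_j\le e^{-1/w}$, so it is at most $-\log2$. Thus, moving away from $i_0$, $\theta$ is at least halved across every segment not adjacent to $i_0$.

Let $i>i_0$. We sum (6) segment by segment, with the factors $1+1+\frac12+\frac14+\dots=3$, and obtain
$$\sum_{l\ge i}\pi_l\le24\,\theta_i,\qquad\sum_{i_0<l\le i}c_l^{-1}\le150\cdot4^k/\theta_i .$$
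For $i<i_0$ the same bounds hold for $\sum_{l\le i}\pi_l$ and $\sum_{i<l\le i_0}c_l^{-1}$. The Hardy constants on both sides of $i_0$ are therefore at most $3600\cdot4^k$.

We improve this for $\beta<\alpha_1$, where $i_0=0$. For each $i$, the product $(\sum_{l\ge i}\pi_l)(\sum_{l\le i}c_l^{-1})$ is a sum of exponentials of affine functions of $\beta$. It is thus log-convex in $\beta$. By continuity it is at most $3600\cdot4^k$ at $\beta=\alpha_1$. At $\beta=0$ we have $\pi_{l+1}\le\pi_l/4$ and $c_l=\pi_l/2$, so it is less than $4$. For all $\beta\ge0$, the Hardy constants are consequently at most
$$\mathcal H_\beta=3600\cdot4^{k\min(1,\beta/\alpha_1)}.$$

*The rest of the tree.* Let $\bar x$ be the last ancestor of $x$ on the spine, and let $|x|$ be the depth of $x$. Write $\nabla f(y)$ for the difference between $f$ at $y$ and at its parent. By the Cauchy–Schwarz inequality,
$$(f(x)-f(\bar x))^2\le\frac1{1-2^{-1/2}}\sum_y2^{(|x|-|y|)/2}\,\nabla f(y)^2,$$
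where $y$ runs over the path from $\bar x$, excluded, to $x$.

Below a vertex $y$ that is off the spine, the cost is constant. The descendants of $y$ at distance $t$ thus have total weight at most $2^{-t}\pi(y)$. The edge above $y$ has coefficient $\pi(y)/2$ in $\mathcal E$. It follows that
$$\sum_x\pi(x)(f(x)-f(\bar x))^2\le\frac{2}{(1-2^{-1/2})^2}\,\mathcal E(f)\le24\,\mathcal E(f).$$

The vertices $x$ with $|\bar x|=i$ have total weight at most $2\pi_i$. Subtract a constant from $f$ so that it vanishes at depth $i_0$ on the spine. Hardy's inequality then gives $\sum_x\pi(x)f(x)^2\le(48+16\mathcal H_\beta)\,\mathcal E(f)$. Hence
$$1/\gamma(\beta)\le C_2\,4^{k\min(1,\beta/\alpha_1)}.\tag8$$

*Comparison with $R$.* We have $R(0)\ge C_2$. By concavity, and since $\kappa-1\le d$,
$$\log R(\alpha_1)\ge\log T-2\rho(\kappa-1)\ge\log T-7 .$$
So $R(\alpha_1)\ge C_24^k$. The right side of (8) is then at most $R(\beta)$, by concavity on $[0,\alpha_1]$ and by monotonicity beyond. Also $\mu_0(\sigma)\ge e^{-d}$.

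For the constant cost, the gap at every temperature equals $\gamma(0)\ge1/C_2$, and every point is optimal. ∎

### 5.3 Location of the $\epsilon$-optimal points

**Lemma 7.** *Let $Q'=1+\lfloor d/(12\kappa w)\rfloor$. Then $Q'\le Q$, and every $\epsilon$-optimal point $x$ of $J_\sigma$ satisfies $\ell_\sigma(x)>t_{Q'-1}$.*

**Proof.** If $Q'>Q$, then $s<2Qw\le d/6$, which contradicts (5). If $\ell_\sigma(x)\le t_{Q'-1}$, then
$$J_\sigma(x)-J_\sigma(\sigma)\ge\frac{\big(s-(Q'-1)w\big)\log4}{\alpha_Q}\ge\epsilon\,\frac{d-3-\frac{\log4}{12}\,d/\kappa}{d-3-\frac18\,d/\kappa}>\epsilon.\qquad∎$$

## 6 Proof, last part: lower bound for all algorithms

### 6.1 Proof of Theorem 2

Fix a correct algorithm, and let $\sigma$ be a uniformly random leaf.

*The information in one evaluation.* Fix $j\le Q'$ and condition on the ancestor of $\sigma$ at depth $t_{j-1}$. Call a point $x$ *relevant* if $\ell_\sigma(x)\ge t_{j-1}$, and *advanced* if $\ell_\sigma(x)>t_{j-1}$. Let $J^\circ$ be obtained from $J_\sigma$ by replacing $g_i$ with $0$ for all $i>t_{j-1}$.

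The function $J^\circ$ and the set of relevant points do not depend on the rest of $\sigma$. Outside that set, $J^\circ=J_\sigma$. For a fixed relevant point $x$ and $u\ge1$,
$$\mathbb P\big(\ell_\sigma(x)\ge t_{j-1}+u\big)\le2^{1-u}/B .\tag9$$
Hence $\mathbb E(J_\sigma(x)-J^\circ(x))^2\le6g^2/B$. On $[\frac14,\frac34]$ the Bernoulli relative entropy satisfies $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. So
$$\mathbb E\,\mathrm{kl}\big(J^\circ(x),J_\sigma(x)\big)\le32g^2/B .\tag{10}$$

*Each wide level has to be paid for.* Let $L=\lfloor B/(1024g^2)\rfloor$. It is at least $1$ because $g\le1/2$. Interrupt the algorithm just after its $L$-th relevant evaluation. Let $F_\sigma$ be the event that it returns an advanced point before being interrupted, or that it makes at least $L/2$ advanced evaluations up to the interruption.

Under $J^\circ$ the run is independent of the rest of $\sigma$. By (9) and Markov's inequality, $F_\sigma$ then has average probability at most $1/B+2/B$.

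The answers at points that are not relevant have the same law under $J^\circ$ and $J_\sigma$, and can be regarded as internal randomness. By the chain rule and (10), the relative entropy of the interrupted run under $J^\circ$ with respect to the one under $J_\sigma$ is at most $32Lg^2/B\le1/32$ on average. By the inequalities of Pinsker and Jensen, their average distance is at most $1/8$. Under $J_\sigma$, the event $F_\sigma$ thus has average probability at most $3/B+1/8\le1/4$.

By Lemmas 6 and 7, the full run returns an advanced point with probability at least $3/4$. With probability at least $1/2$, it does so and $F_\sigma$ fails. In that case the interruption takes place, and at least $L/2$ evaluations are made at points with $\ell_\sigma(x)=t_{j-1}$ exactly.

These sets of points are disjoint for $j=1,\dots,Q'$. The expected cost, averaged over $\sigma$, is therefore at least $Q'L/4$, and
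$$N^\star\ge c\,Q'B/g^2 .\tag{11}$$

*The confidence term.* Take $j=1$, so that $J^\circ\equiv3/4$. This cost is in the class by Lemma 6. Let $\bar N$ be the expected number of evaluations under $J^\circ$, which we may assume finite. By (10), the relative entropy of the full run under $J^\circ$ with respect to the one under $J_\sigma$ is at most $32g^2\bar N/B$ on average.

The output is advanced with probability at least $1-\delta$ under $J_\sigma$, and with average probability at most $1/B$ under $J^\circ$. We apply the data processing inequality and the bound $\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2$. They give
$$\frac{32g^2\bar N}{B}\ge\Big(1-\frac1B\Big)\log\frac1\delta-\log2\ge\frac14\log\frac1\delta .\tag{12}$$

From (11) and (12), $N^\star\ge cBg^{-2}(Q'+\log\frac1\delta)$. The stated bound follows from (7), $B\ge cT$ and $w\le C(\sqrt{\kappa d}+\log T)$.

*Uniform initial law.* Replace each vertex $x$ by $\mu_0(x)/\mu_0(\sigma)$ copies with the same cost. This number is an integer and does not depend on $\sigma$. The new space has $1/\mu_0(\sigma)\le e^d$ points. To make a proposal, draw a vertex from $q_0$ and then one of its copies uniformly. This kernel is symmetric.

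On functions that are constant on each set of copies, the Metropolis generator is unchanged. On functions with mean zero on each set of copies, it acts as multiplication by minus the probability that a proposal is accepted. That probability is at least $q_0(x,x)\ge1/4$. So (8) still holds. Copies of a vertex give the same information, so the lower bound holds too. ∎

### 6.2 Proof of the corollaries

**Proof of Corollary 1.** Here $\kappa=1+md/\epsilon$, so $T=\tau e^{\kappa-1}\ge C_0\kappa d$. Since $\kappa\le\log T\le d/2$, we have
$$\kappa(\sqrt{\kappa d}+\log T)\le2\sqrt d\,(\log T)^{3/2}.$$
The two bounds now follow from Theorems 1 and 2.

For $m<\epsilon$ we have $T\le e^d$ when $d$ is large, and the same theorems give $\log N^\star=md/\epsilon+o(d)$. The class grows with $m$, so for $m\ge\epsilon$ the lower limit of $d^{-1}\log N^\star$ is at least $1$. For the upper limit, draw $\lceil e^d\log(2/\delta)\rceil$ points from $\mu_0$, estimate all their costs within $\epsilon/2$ with confidence $1-\delta/2$, and return the best. This takes $e^{d+o(d)}$ evaluations. ∎

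**Proof of Corollary 2.** The upper bound is Theorem 1. For the lower bound we apply Theorem 2 to the smaller class $\mathcal L(\tau,d')$, where $d'=D/C_0$. We have $\kappa=1$, $d'\ge C_0$, $C_0d'\le\tau$ and $\log\tau\le\sqrt D\le d'/2$. Finally $d'/(\sqrt{d'}+\log\tau)\ge c\sqrt D$. ∎

**Remark 1 (exact evaluations).** If $J$ is observed without noise, each move and each estimate costs at most two evaluations. Section 4.3 then bounds the cost of Algorithm 1 by $CR(\beta_*)\,n_*(H_*+n_*)$, where $n_*\le C\log(D/\epsilon)$.

In Section 6.1, the runs under $J^\circ$ and $J_\sigma$ now coincide until an advanced point is evaluated. Their average distance is thus at most $L/B$. Taking $L=B/8$ gives the lower bound $Q'B/32$.

In the setting of Corollary 1 and at fixed confidence, the minimax cost without noise is therefore $T\sqrt d$, up to powers of $\log(T/\epsilon)$. In the setting of Corollary 2 with $E$ unrestricted, it is $\tau^{3/2}$ up to the same factors.
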